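# Exponential Sensitivity of Meta-Learning with Nonconvex Adaptation, for Every Inner Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence guarantees of ANIL are polynomial when the inner-loop loss is strongly convex. When it is nonconvex, they contain a factor exponential in the number of inner steps. These are upper bounds for gradient descent, so they leave open whether the factor could be avoided by another inner loop, or on a landscape without saddle points and bad minima. In this paper, we show that it cannot.

We consider Polyak–Łojasiewicz (PL) inner losses with condition number $\kappa$ and a scale-free nonlinearity parameter $\nu$. We prove that the smallest worst-case Lipschitz constant of an adaptation rule is $\exp(\widetilde\Theta(\min\{\kappa,\sqrt\nu\}))$. The lower bound applies to every continuous rule that halves the inner loss, even one with full knowledge of the loss and unlimited computation. On a single instance with two shared parameters, every such rule yields exponentially large meta gradients and exponentially many spurious local minima of the meta objective. Gradient descent and a regularized Newton inner loop together match the exponent up to logarithmic factors. Gradient descent alone does not: for $\nu\le\kappa^{3/2}$, its exponent is $\nu^{2/3}$.

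## 1 Introduction

Optimization-based meta-learning trains a model by differentiating through a task-specific adaptation procedure. MAML (Finn et al., 2017) adapts all parameters. ANIL (Raghu et al., 2020) adapts a block $w$ and shares the remaining block $\phi$ among tasks. In both methods, the outer loop depends on how strongly the adapted parameters react to a change of $(w,\phi)$.

Ji et al. (2020) found two regimes for ANIL with $N$ inner gradient steps of size $\alpha$. For a strongly convex inner loss, such as a regularized linear head, the meta gradient and its Lipschitz constant are bounded independently of $N$. For a nonconvex $L$-smooth inner loss, such as a head with several layers, their bounds contain powers of $(1+\alpha L)^N$. They control this factor by taking $\alpha=\mathcal O(1/N)$, which limits how much the inner loop can adapt.

Ji et al. attribute the difference to the geometry of the loss. However, an upper bound for one algorithm admits two other explanations. The blow-up might come from saddle points and competing basins. It would then disappear under the PL inequality, the usual model for over-parameterized networks (Liu et al., 2022). Or it might be a defect of gradient descent, which a second-order method, a learned optimizer or a hypernetwork would repair. There are reasons to expect such a repair. Under the PL inequality, every stationary point is a global minimizer, gradient descent has the same rate as under strong convexity, and the solution set is $\mathcal O(\kappa)$-Lipschitz in $\phi$ in Hausdorff distance (Nouiehed et al., 2019).

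We rule out both explanations, and we determine how much of the blow-up is forced by the loss itself.

### 1.1 Summary of Contributions

Let $\mu$ be the PL constant, $\rho$ the Lipschitz constant of the Hessian, and $\Delta$ the initial loss gap. Put $\kappa=L/\mu$, $\nu=\rho\sqrt\Delta/\mu^{3/2}$ and $\Gamma=\min\{\kappa,\sqrt\nu\}$.

- **Lower bound for every inner loop.** We construct a smooth, globally PL loss on which every continuous rule that halves the loss has Lipschitz constant $2^{\Omega(\Gamma/\log\Gamma)}$. For every such rule, the meta objective has $2^{\Omega(\Gamma/\log\Gamma)}$ spurious local minima. A version for MAML also holds.

- **Matching upper bound.** Any inner accuracy can be reached with Lipschitz constant $\exp(\mathcal O(\Gamma\log(\kappa\nu)))$.

- **Suboptimality of gradient descent.** When $L=\rho=\Delta=1$, gradient descent has worst-case Lipschitz constant $\exp(\Theta(\kappa))$. The optimum is $\exp(\widetilde\Theta(\kappa^{3/4}))$.

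The main technical step is to make an exponentially folded curve the solution set of a loss that is *globally* PL, with condition number nearly linear in the number of folding stages. Simple penalties for such a curve have nearly stationary points far from it. We remove these points with an additional variable that assembles the curve stage by stage, and that is pushed backward whenever a stage is violated.

### 1.2 Related Works

**Theory for unrolled inner loops.** The closest works are Ji et al. (2020) and Zhang and Razaviyayn (2026). The latter analyze gradient descent and proximal point inner loops. For both methods they obtain polynomial bounds under convexity and exponential bounds under negative curvature. Transient growth of unrolled derivatives is studied by Scieur et al. (2022) and Mehmood et al. (2026). Attia and Koren (2021) prove that Nesterov's method is exponentially unstable on convex losses, and Metz et al. (2019) observe exploding meta gradients empirically. These results concern particular algorithms. We know of no earlier exponential lower bound under the PL inequality that covers all adaptation rules.

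**PL inner losses.** The PL inequality yields linear convergence (Karimi et al., 2016), and for $C^2$ losses the minimizers form a manifold (Rebjock and Boumal, 2024). Without smoothness, any closed set can be a solution set (Garrigos, 2023). Arbel and Mairal (2022) prove differentiability of the limit of gradient flow under a Morse–Bott condition. Chen et al. (2024) obtain polynomial guarantees under a PL condition for the optimistic bilevel formulation, which does not ask for a continuous choice of inner solution. Yue et al. (2023) prove an $\Omega(\kappa\log(1/\epsilon))$ query lower bound for PL minimization. Their bound hides information from the algorithm, whereas ours hides none.

**Ideas used here.** Our angle-doubling chain is a relative of Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012). The estimate near the solution curve is a form of the shadowing argument in hyperbolic dynamics (Bowen, 1975). The count of $\mathcal O(\sqrt\nu)$ second-order steps goes back to Nesterov and Polyak (2006), and the scale of our regularization follows Mishchenko (2023). We modify the step so that it is a Lipschitz map even under negative curvature.

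**Notations.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. $\widetilde\Theta$ hides logarithmic factors in $\kappa$ and $\nu$.

## 2 Problem Formulation and Algorithms

Each task $i$ has an inner loss $L_{\mathcal S_i}(w,\phi)$ and an outer loss $L_{\mathcal D_i}(w,\phi)$. An inner loop maps $(w,\phi)$ to adapted parameters $\mathcal A_i(w,\phi)$, and the outer loop minimizes
$$L^{meta}(w,\phi)=\mathbb E_i\,L_{\mathcal D_i}(\mathcal A_i(w,\phi),\phi).$$
One task suffices for our lower bounds, so we usually omit $i$. We write
$$\operatorname{gap}(w,\phi)=L_{\mathcal S}(w,\phi)-\inf_{w'}L_{\mathcal S}(w',\phi),\qquad Z_\Delta=\{(w,\phi):\operatorname{gap}(w,\phi)\le\Delta\}.$$

### 2.1 Inner-Loop Algorithms

ANIL uses $\mathcal A(w,\phi)=w_N$, where $w_0=w$ and the iterates follow gradient descent. We take the constant stepsize $1/L$:
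$$w_{m+1}=w_m-\tfrac1L\nabla_wL_{\mathcal S}(w_m,\phi).\tag{1}$$

We also study the following inner loop. Here $\Pi_r$ is the projection onto the ball of radius $r$ about the origin, and $\varepsilon_0$ is a small absolute constant.

**Algorithm 1 (Regularized Newton inner loop).**

1. For $k=0,1,\dots$, as long as $\lambda_k:=(\mu\rho^2\Delta2^{-k})^{1/4}>\mu$, repeat the following update $2\lceil\lambda_k/(\varepsilon_0^2\mu)\rceil$ times:
$$H=\nabla_w^2L_{\mathcal S}(w,\phi),\qquad A=\lambda_kI+\tfrac12\big(H+(H^2+\lambda_k^2I)^{1/2}\big),$$
$$w\leftarrow w-\Pi_{\lambda_k/\rho}\big(A^{-1}\nabla_wL_{\mathcal S}(w,\phi)\big).$$
2. Run $N$ steps of (1) and return the result.

### 2.2 Technical Assumptions and Definitions

The first assumption collects the conditions that Ji et al. (2020) place on the inner loss, with one constant for both second-order derivatives.

**Assumption 1.** $\nabla L_{\mathcal S}$ is $L$-Lipschitz in $(w,\phi)$. Both $\nabla^2_wL_{\mathcal S}$ and $\nabla_\phi\nabla_wL_{\mathcal S}$ are $\rho$-Lipschitz in $(w,\phi)$.

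**Assumption 2 (PL geometry).** $\|\nabla_wL_{\mathcal S}(w,\phi)\|^2\ge2\mu\operatorname{gap}(w,\phi)$ for all $(w,\phi)$.

From a point of $Z_\Delta$, gradient descent travels a distance $\mathcal O(\sqrt{\Delta/\mu})$. Thus $\nu$ bounds, up to a constant, the change of the Hessian during adaptation in units of $\mu$. The case $\nu=\mathcal O(1)$ is the lazy regime, in which the loss is nearly quadratic along the path.

**Definition 1.** An *adaptation rule* is any continuous map $\mathcal A$ from $Z_\Delta$ to the space of $w$. It may depend on $L_{\mathcal S}$ arbitrarily. It is *$\delta$-accurate* if $\operatorname{gap}(\mathcal A(w,\phi),\phi)\le\delta\Delta$ on $Z_\Delta$. Its *sensitivity* is
$$\sup_{\xi\in Z_\Delta}\ \limsup_{Z_\Delta\ni\xi'\to\xi}\frac{\|\mathcal A(\xi')-\mathcal A(\xi)\|}{\|\xi'-\xi\|}.$$

For a differentiable rule, the sensitivity measures the Jacobian that back-propagation applies. A rule of sensitivity $S$ multiplies the length of any curve in $Z_\Delta$ by at most $S$.

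We let $S^*(\delta)$ be the supremum, over losses satisfying Assumptions 1 and 2 in any dimension, of the infimum of the sensitivities of $\delta$-accurate rules.

## 3 Sensitivity Analysis of the Inner Loop

We first give the lower bound, then the upper bounds, and then compare geometries and algorithms. Proofs are in the supplementary materials.

### 3.1 Lower Bound for Every Adaptation Rule

**Theorem 1.** There are absolute constants $c,\Gamma_0>0$ with the following property. Let $L,\mu,\rho,\Delta$ satisfy $\Gamma\ge\Gamma_0$, and put $n=\lfloor c\Gamma/\log\Gamma\rfloor$. Then there exist

- a $C^\infty$ inner loss on $\mathbb R^{2n+2}\times\mathbb R^2$ that satisfies Assumptions 1 and 2, with $\operatorname{gap}(0,\phi)\le\Delta$ for all $\phi$, and
- a radius $\varrho$ and a bounded outer loss without stationary points, which is $(C/\varrho)$-Lipschitz and $(C/\varrho^2)$-smooth,

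such that every $\frac12$-accurate adaptation rule $\mathcal A$ has the following properties.

1. The sensitivity of $\mathcal A$ is at least $2^n$.
2. The meta objective $F(\phi)=L_{\mathcal D}(\mathcal A(0,\phi),\phi)$ has total variation at least $2^n$ on the circle $\|\phi\|=\varrho$. It has at least $2^{n-1}$ local minimizers whose values exceed $\inf F+1/3$. Every path between two of them rises at least $0.8$ above both.
3. Fix $\phi=(\varrho,0)$, and suppose that $\mathcal A$ leaves minimizers of the inner loss unchanged. Then the sensitivity of $\mathcal A$ in the initialization $w$ alone is at least $2^n/(Cn)$.

Multiplying the outer loss by a constant makes it satisfy any prescribed Lipschitz and smoothness bounds. Item 2 shows that the meta gradient, if it exists, is exponentially large on average over the circle. It also shows that the damage is visible in the values of $F$, which gradient clipping does not change. Item 3 is the MAML case, where no parameter is shared.

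Theorem 1 explains the factor $(1+\alpha L)^N$ of Ji et al. (2020). Take $\kappa=N$ and $\nu=N^2$. Then $N$ steps of (1) are $\frac12$-accurate and have sensitivity at most $2^N$. On our instance, *every* rule of this accuracy has sensitivity $2^{\Omega(N/\log N)}$.

Since Lipschitz constants multiply under composition, the theorem also limits how far meta-training can shorten an inner loop.

**Corollary 1.** On the instance of Theorem 1, let a $\frac12$-accurate rule be a composition of $N$ maps between arbitrary metric spaces, each with Lipschitz constant at most $\beta\ge2$. Then $N=\Omega\big(\Gamma/(\log\Gamma\log\beta)\big)$.

In particular, when $\nu\ge\kappa^2$, a learned optimizer or hypernetwork with $\operatorname{poly}(\kappa)$-Lipschitz stages needs $\Omega(\kappa/\log^2\kappa)$ stages. This holds even if it is designed for this one loss. Under strong convexity, the solution map is itself a single $\kappa$-Lipschitz stage.

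We next describe the idea of the construction. View $\phi$ as a complex number. The solution set is a curve, parameterized by $t\in\mathbb R$, whose $j$th complex coordinate has argument $2^j(t+\arg\phi)$. A rotation of $\phi$ can be compensated by a shift of $t$, so the curve moves slowly as a set, like a turning screw. A rule, however, must return to the same $t$ after a full turn of $\phi$. Its last coordinate must therefore wind $2^n$ times. The work lies in realizing this curve with condition number $\mathcal O(n\log n)$.

### 3.2 Upper Bounds under PL Inner-Loop Geometry

We first characterize gradient descent. Let $\Lambda=\kappa\log(1+\nu^{2/3}/\kappa)$, and note that $\Lambda\le\nu^{2/3}$.

**Proposition 1.** Under Assumptions 1 and 2, the Jacobian of $w_N$ in $(w,\phi)$ has norm at most $S_{\rm GD}:=C\kappa e^{C\Lambda}$ on $Z_\Delta$, for every $N$. Conversely, if $\min\{\kappa,\nu^{2/3}\}\ge C$, there is a loss satisfying both assumptions on which the sensitivity of (1) is at least $\exp(c\min\{\kappa,\nu^{2/3}\})$ for every $N\ge\kappa$.

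The upper bound gives a convergence guarantee with a constant inner stepsize.

**Corollary 2.** Let all tasks satisfy Assumptions 1 and 2, with $M$-Lipschitz and $L$-smooth outer losses. Suppose that the outer iterates remain in a convex set on which every task has gap at most $\Delta$. Put $\bar L=4LS_{\rm GD}^2+4MN\rho S_{\rm GD}^3/L$. Then ANIL with inner loop (1), outer stepsize $1/\bar L$ and $B$ i.i.d. tasks per iteration produces outer iterates $\xi_k$ with
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla L^{meta}(\xi_k)\|^2\le\frac{2\bar L\,(L^{meta}(\xi_0)-\inf L^{meta})}K+\frac{4M^2S_{\rm GD}^2}B.$$

Proposition 1 matches Theorem 1 up to logarithms when $\nu\ge\kappa^2$. Algorithm 1 covers the remaining range.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 takes $\mathcal O(\sqrt\nu)$ Newton steps and is $e^{-N/\kappa}$-accurate. Its sensitivity is at most $(C\kappa)^{1+C\sqrt\nu}$ for every $N$. Consequently, for $\Gamma\ge\Gamma_0$ and every $\delta\in(0,\frac12]$,
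$$\frac{c\,\Gamma}{\log\Gamma}\ \le\ \log S^*(\delta)\ \le\ C\min\Big\{\kappa\log\tfrac1\delta,\ \kappa\log\nu,\ \sqrt\nu\log\kappa\Big\}.$$
In particular, $\log S^*(\delta)=\widetilde\Theta(\min\{\kappa,\sqrt\nu\})$ uniformly in $\delta$.

### 3.3 Comparison of Geometries and Inner Loops

**Table 1.** Logarithm of the worst-case sensitivity.

| Geometry | Inner loop | General parameters | $L=\rho=\Delta=1$ |
|---|---|---|---|
| Strongly convex | Gradient descent or exact solution | $\mathcal O(\log\kappa)$ | $\mathcal O(\log\kappa)$ |
| PL | Gradient descent, $N\ge\kappa$ | $\widetilde\Theta(\min\{\kappa,\nu^{2/3}\})$ | $\Theta(\kappa)$ |
| PL | Best possible rule | $\widetilde\Theta(\min\{\kappa,\nu^{1/2}\})$ | $\widetilde\Theta(\kappa^{3/4})$ |

**Strongly convex and PL geometries.** The two geometries give gradient descent the same guarantee for solving a task, but they differ exponentially for meta-learning. Under strong convexity, the exact solution map would make $F$ in Theorem 1 $(C\kappa/\varrho)$-Lipschitz. A disk of radius $2\varrho$ could then contain only $\mathcal O(\kappa^2)$ wells of depth $0.8$. Under the PL inequality, polynomial sensitivity is guaranteed for $\nu=\mathcal O(1)$, and is impossible in the worst case already for $\nu\ge\log^4\kappa$.

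**Scope of the lower bound.** Continuity is essential, and it holds for every finite unrolling of continuous updates. For a randomized inner loop, Theorem 1 applies to each seed for which the rule is continuous and accurate. It does not apply to the average over seeds, or to warm starts that depend on the history of the outer loop. It describes the meta objective and is not a query lower bound for the outer loop.

## 4 Conclusion

We determined, up to logarithmic factors in the exponent, the least sensitivity that an inner loop can guarantee under PL geometry. The exponential factor in the nonconvex analysis of ANIL is forced by the loss, even when all its stationary points are global minimizers. A second-order inner loop can reduce the exponent but cannot remove it. Closing the logarithmic gaps, and finding out whether specific network heads contain similar folded solution sets, remain open.

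# Supplementary Materials

## A Proof in Section 3.1: Every Adaptation Rule

### A.1 Construction

Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. Fix the following $C^\infty$ functions, none of which depends on $n$.

- $\gamma:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $U:\mathbb C\to\mathbb C$ has $|U|\le1$, vanishes for $|x|\ge3$, and equals $x^2/|x|^2$ for $\frac12\le|x|\le2$.
- $\chi:\mathbb C\to[0,1]$ equals $1$ for $|x|\le4$, vanishes for $|x|\ge8$, and has $|\nabla\chi|\le\frac13$.
- $\zeta:\mathbb C\to[0,1]$ equals $1$ for $\frac34\le|y|\le\frac32$, and vanishes unless $\frac12<|y|<2$.
- $h_0:\mathbb R\to[-4,4]$ is the identity on $[-3,3]$, has $0\le h_0'\le1$, and has $h_0'=0$ outside $[-4,4]$.

For $|v|\le1$, define
$$q(x,v)=\chi(x)|x-v|^2+(1-\chi(x))|x|^2.$$
Then $q=|x-v|^2$ for $|x|\le4$, and $q\ge9$ otherwise. We also have
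$$\chi(x)|x-v|\le3|\nabla_xq(x,v)|.\tag{2}$$
This is immediate unless $4\le|x|\le8$. In that range, $|x-v|\le9$ and $|\nabla_xq|\ge2|x|-2-(1+2|x|)/3\ge3$.

Let $n\ge9$, $\ell=\log n$, $R=20n$ and $c_0=1/500$. We use the coordinates
$$w=(\sqrt\ell\,s,\ \sqrt n\,t,\ z_1,\dots,z_n)\in\mathbb R^2\times\mathbb C^n,\qquad\phi=\sqrt n\,y\in\mathbb C.$$
Put $r=h(s):=Rh_0(s/R)$. This variable switches on $n$ links, one after another. Link $j$ starts at $r=\sigma_j$ and is fully on at $r=\sigma_{j+1}$, where
$$T_j=1+\sqrt n\,(3/4)^j,\qquad\sigma_1=n,\qquad\sigma_{j+1}=\sigma_j+T_j.$$
Note that $\sigma_{n+1}\le2n+3\sqrt n\le3n$. For $1\le j\le n$, define
$$W_j=T_j^2+(r-\sigma_j)_+,\qquad b_j=\sqrt{W_j},\qquad\gamma_j=\gamma\big((r-\sigma_j)/T_j\big),$$
$$x_0=ye^{\mathrm it},\qquad x_j=z_j/b_j,\qquad v_j=\gamma_jU(x_{j-1}),\qquad q_j=q(x_j,v_j).$$
Let $V_0$ be the even function with $V_0(0)=0$ and $V_0''(s)=\gamma(|s|/R-2)$. The unscaled loss is
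$$g=V+E,\qquad V=V_0(s)+\frac{c_0}R\big(r-R\zeta(y)\big)^2,\qquad E=\sum_{j=1}^nW_jq_j.$$

We have $g\ge0$. For every $y$, the value $0$ is attained by taking $s=R\zeta(y)$ and then $x_j=v_j$ recursively. Also
$$g(0,\phi)=c_0R\,\zeta(y)^2\le n/25.$$

At a given point, call link $j$ *active* if $r>\sigma_j$. The active links are $1,\dots,k$ for some $k\ge0$. We record four facts.

- **(W1)** $1\le W_j\le81n$ and $b_1\ge\frac34\sqrt n$. This follows from $r\le80n$ and $T_1^2\le2n$.
- **(W2)** For $j<k$, we have $W_{j+1}\le W_j\le\frac{32}9W_{j+1}$. Indeed, $W_j=T_j^2+T_j+(r-\sigma_{j+1})$ and $1\le T_{j+1}\le T_j\le\frac43T_{j+1}$.
- **(W3)** $\sum_{j\le k}1/W_j\le2\ell$, since $W_j\ge1+k-j$.
- **(W4)** For $j\ne k$, all derivatives of $\gamma_j$ in $r$ vanish. The $p$th derivative of $\gamma_k$ is at most $Cb_k^{-p}$ in modulus for $1\le p\le3$. Indeed, it vanishes unless $r<\sigma_{k+1}$, and in that case $W_k\le2T_k^2$.

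### A.2 Auxiliary Lemmas

**Lemma 1.** The function $g$ is $C^\infty$. Its second and third derivatives in $(w,\phi)$ have norm at most $C$.

*Proof.* Write $W_jq_j=|z_j|^2+\psi_j$, where
$$\psi_j=W_j\,\chi(x_j)\big(|v_j|^2-2\langle x_j,v_j\rangle\big).$$
The function $\psi_j$ vanishes for $r\le\sigma_j$. On $r>\sigma_j-\frac12$, it is unchanged if $(r-\sigma_j)_+$ is replaced by $r-\sigma_j$, and the resulting expression is smooth. Hence $g$ is smooth.

First regard $E$ as a function of $(\sqrt\ell\,r,\sqrt n\,t,z,\phi)$, and differentiate along a line of unit speed. Dots denote velocities, and $|\dot z_0|$ denotes the speed of $(\sqrt n\,t,\phi)$. Only active links with $|x_j|\le8$ and $|x_{j-1}|\le3$ contribute derivatives of $\psi_j$. For these links, put
$$m_j=|\dot z_j|+|\dot z_{j-1}|+|\dot r|/b_j+|\dot r|\,\mathbf 1_{\{j=k\}}.$$

For $1\le p\le3$, the $p$th derivative of $x_j=z_jW_j^{-1/2}$ is at most
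$$C\big(|\dot z_j|/b_j+|\dot r|/W_j\big)^p\le C(m_j/b_j)^p$$
in modulus. The same bound holds for $x_{j-1}$, by (W2) if $j\ge2$ and by (W1) if $j=1$. It holds for $\gamma_j$ by (W4). Moreover, $W_j$ is affine along the line, with $|\dot W_j|\le W_jm_j/b_j$. The chain rule therefore gives
$$|\psi_j^{(p)}|\le CW_j(m_j/b_j)^p\le Cm_j^p\qquad(p=2,3).$$
By (W3),
$$\sum_jm_j^2\le C\Big(\sum_{j\ge0}|\dot z_j|^2+\ell\dot r^2\Big)\le C.$$
Thus the second and third directional derivatives of $E$ are bounded. By polarization, so are the corresponding operator norms.

The same calculation with $p=1$ gives $|\partial_rE|\le C(n+\sqrt n)\le Cn$. Since $|h'|\le1$, $|h''|\le C/n$ and $|h'''|\le C/n^2$, the substitution $r=h(s)$ preserves the bounds.

Finally, $|V_0''|\le1$ and $|V_0'''|\le C/R$. The other part of $V$ is $c_0R\big(h_0(s/R)-\zeta(\phi/\sqrt n)\big)^2$. Its $p$th derivatives have norm at most $CRn^{-p/2}\le C$ for $p=2,3$. ∎

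The next lemma controls the gradient when all active links are nearly satisfied. Write $G=\|\nabla_wg\|$.

**Lemma 2.** If $k\ge1$, $\frac12<|y|<2$ and $q_j\le1/100$ for all $j\le k$, then $\sum_{j\le k}W_jq_j\le CG^2$.

*Proof.* Put $e_j=x_j-v_j$. For $j\le k$, we have $q_j=|e_j|^2$ near the point, and $|e_j|\le0.1$. By induction, $|v_j|=1$ and $0.9\le|x_j|\le1.1$ for $1\le j<k$. Thus $U(x)=x^2/|x|^2$ near each of $x_0,\dots,x_{k-1}$. At these points,
$$DU(x)[x]=0,\qquad DU(x)[\mathrm ix]=2\mathrm iU(x).$$

Let $G_j=|\nabla_{z_j}g|$ and $G_0=|\partial_tg|/\sqrt n$, so that $\sum_{j\ge0}G_j^2\le G^2$. Define
$$\tau_j=2W_j\langle e_j,\mathrm ix_j\rangle=2W_j\langle e_j,\mathrm iv_j\rangle,\qquad u_j=|\tau_j|/b_j.$$
Differentiation in $t$ gives $\partial_tg=-2\tau_1$. Hence $u_1\le G_0$ by (W1).

For $1\le j<k$, differentiation in $z_j$ along the directions $\mathrm iz_j$ and $z_j$ gives, respectively,
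$$|\tau_j-2\tau_{j+1}|\le1.1\,b_jG_j,\qquad|2W_j\langle e_j,x_j\rangle|\le1.1\,b_jG_j.$$
By (W2), $b_j/(2b_{j+1})\le0.95$. The first inequality therefore yields $u_{j+1}\le0.95(u_j+1.1G_j)$. Young's convolution inequality then gives $\sum_ju_j^2\le CG^2$.

For $j<k$, resolving $e_j$ along $x_j$ and $\mathrm ix_j$ gives
$$4W_j|e_j|^2|x_j|^2\le1.21\,G_j^2+u_j^2.$$
For $j=k$, no later link is active, so $4W_k|e_k|^2=G_k^2$. Summing over $j$ proves the claim. ∎

**Lemma 3.** For all $(w,\phi)$, we have $g\le Cn\ell\,G^2$.

*Proof.* Let $I=\{j\le k:|x_j|\le8\}$, and put
$$Q=\sum_{j\in I}q_j,\qquad E_I=\sum_{j\in I}W_jq_j.$$
If $j\notin I$, then $\psi_j$ and $\psi_{j+1}$ (when it exists) vanish together with their derivatives. Hence $W_jq_j=|z_j|^2$ and $\nabla_{z_j}g=2z_j$. It follows that
$$E\le G^2/4+E_I,\qquad E_I\le81nQ,\qquad Q\le81n.\tag{3}$$

*Step 1: A test direction.* Increase $s$ at unit rate. Keep fixed $t$, the $x_j$ with $j\in I$, and the $z_j$ with $j\notin I$. By (W3), the squared speed of $w$ is at most
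$$\ell+\sum_{j\in I}\frac{|x_j|^2}{4W_j}\le33\ell.$$
Along this curve, $U(x_{j-1})$ is locally constant for every $j\in I$, and each active weight has $dW_j/dr=1$. By (W4), the derivative of $g$ is therefore $\partial_sV+h'(s)(Q+P)$, where
$$P=-2W_k\,\chi(x_k)\Big\langle x_k-v_k,\frac{d\gamma_k}{dr}U(x_{k-1})\Big\rangle,$$
and $P=0$ if $k=0$.

Since $\nabla_{z_k}g=b_k\nabla_xq(x_k,v_k)$, inequality (2) and (W4) give $|P|\le CG$. Hence
$$|\partial_sV+h'(s)Q|\le C\sqrt\ell\,G.\tag{4}$$

*Step 2: The region $|s|\ge3R$.* We have
$$\partial_sV=V_0'(s)+\frac{2c_0}Rh'(s)\big(r-R\zeta(y)\big).$$
Both summands have the sign of $s$ or vanish. The same holds for $h'Q$, because $Q=0$ when $s<0$. In this region $|V_0'(s)|\ge c|s|$, so (4) gives $|s|\le C\sqrt\ell\,G$. By (3),
$$g\le Cs^2+G^2/4\le C\ell G^2.$$

*Step 3: The region $|s|<3R$.* Here $r=s$ and $h'=1$. We first show that $V\le Cn(\partial_sV)^2$.

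For $|s|\le2R$, we have $V=R(\partial_sV)^2/(4c_0)$. For $2R<|s|<3R$, the two summands of $\partial_sV$ have the same sign, and the second has modulus at least $2c_0$. Thus $V-V_0\le R(\partial_sV)^2/(4c_0)$. Convexity of $V_0$ gives $V_0\le R|V_0'|\le R(\partial_sV)^2/(2c_0)$.

By (3), it now suffices to prove
$$|\partial_sV|\le C\sqrt\ell\,G\qquad\text{and}\qquad E_I\le Cn\ell G^2.\tag{5}$$
If $k=0$, this follows from (4). Otherwise $s>n$, so $\partial_sV\ge-2c_0=-1/250$. There are three cases.

(a) *$Q\ge1/100$ or $\zeta(y)=0$.* In the first situation $\partial_sV\ge-Q/2$. In the second, $\partial_sV\ge c_0/10$. In both,
$$\partial_sV+Q\ge c\,(1+|\partial_sV|+Q).$$
Then (4) gives $1+|\partial_sV|+Q\le C\sqrt\ell\,G$. Since $E_I\le81n(1+Q)^2$, we obtain (5).

(b) *$Q<1/100$, and some active link is outside $I$.* For that link, $G\ge2|z_j|\ge16$. Thus $Q\le G\le G^2$, and (5) follows from (3) and (4).

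(c) *$Q<1/100$, $\zeta(y)>0$, and all active links are in $I$.* Lemma 2 gives $E_I\le CG^2$. Hence $Q\le\sqrt Q\le\sqrt{E_I}\le CG$, and (4) gives (5). ∎

The last lemma shows that a small loss forces the angles to double. Let
$$\Omega=\{(w,\phi):\tfrac34\le|y|\le\tfrac32,\ g(w,\phi)\le n/50\}.$$

**Lemma 4.** On $\Omega$, we have $|z_j|\ge\sqrt n$ for all $j$. There is a continuous function $\eta:\Omega\to\mathbb R$, vanishing where $g=0$, such that $\vartheta=\arg y+t+\eta$ satisfies
$$\arg z_n=2^n\vartheta,\qquad|\arg z_1-2\vartheta|\le0.101\qquad(\text{modulo }2\pi).$$

*Proof.* The inequality $(c_0/R)(r-R)^2\le n/50=c_0R/2$ gives $r\ge5n$. Hence $\gamma_j=1$ and $W_j\ge2n$ for every $j$, and so $q_j\le1/100$. By induction, $|U(x_{j-1})|=1$ and $|x_j-U(x_{j-1})|\le0.1$. In particular, $|z_j|\ge0.9\sqrt{2n}\ge\sqrt n$.

Let $\eta_j$ be the principal argument of $x_j/U(x_{j-1})$. It is continuous on $\Omega$, and $|\eta_j|\le\arcsin(0.1)<0.101$. We have $\arg x_j=2\arg x_{j-1}+\eta_j$. The function $\eta=\sum_{j=1}^n2^{-j}\eta_j$ has the stated properties. ∎

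### A.3 Proof of Theorem 1

**Scaling.** Let $C_1$ bound the constants in Lemmas 1 and 3. Set
$$\lambda=2C_1\mu n\ell,\qquad a^2=\frac{25\Delta}{\lambda n},\qquad L_{\mathcal S}(w,\phi)=\lambda a^2g(w/a,\phi/a),\qquad\varrho=a\sqrt n.$$
By Lemma 3, this loss satisfies Assumption 2. Also $\operatorname{gap}(0,\phi)\le\Delta$.

By Lemma 1, its gradient has Lipschitz constant at most $C_1\lambda\le C\mu n\ell$. Its Hessian has Lipschitz constant at most
$$C_1\lambda/a\le C\mu^{3/2}(n\ell)^2/\sqrt\Delta.$$
These are at most $L$ and $\rho$ when $n\ell$ is a sufficiently small multiple of $\Gamma$. Our choice of $n$ ensures this, and a large $\Gamma_0$ ensures $n\ge9$.

A common rescaling of $w$ and $\phi$ preserves sensitivity, so we work with $g$. Then $Z_\Delta$ becomes $\{g\le n/25\}$, and every output of a $\frac12$-accurate rule has $g\le n/50$.

**Item 1.** Evaluate the quantities of Lemma 4 at $(\mathcal A(0,\phi),\phi)$, for $y$ in the annulus $\frac34\le|y|\le\frac32$. The function $t+\eta$ is continuous and real-valued. Hence $\vartheta$ has degree one on the circle $|y|=1$.

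It follows that $z_n$ winds $2^n$ times around the origin, at distance at least $\sqrt n$. Thus a circle of length $2\pi\sqrt n$ is mapped to a curve of length at least $2^n\cdot2\pi\sqrt n$.

**Item 2.** Let $\omega(z)=\operatorname{Re}z/\sqrt{|z|^2+n/100}$. Fix a smooth function $\pi_0:\mathbb C\to[0,4]$ that vanishes on $|y|=1$ and equals $4$ unless $\frac34<|y|<\frac32$. Define
$$L_{\mathcal D}=\omega(z_n)+\tfrac12\omega(z_1)+\pi_0(y).$$
This function is bounded, and its first two derivatives have norm at most $C/\sqrt n$ and $C/n$. After scaling, these bounds become $C/\varrho$ and $C/\varrho^2$. Its derivative in $\operatorname{Re}z_n$ is positive, so it has no stationary point.

For $|z|\ge\sqrt n$, we have $|\omega(z)-\cos\arg z|\le0.005$. Lemma 4 therefore gives, on the annulus,
$$\big|F-\cos(2^n\vartheta)-\tfrac12\cos(2\vartheta)-\pi_0(y)\big|\le0.06.\tag{6}$$
On the circle $|y|=1$, the angle $\vartheta$ passes in order through all multiples of $\pi/2^n$. By (6), $F\ge0.44$ at the even multiples and $F\le-0.44$ at the odd multiples. This proves the bound on the total variation.

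For $0\le m<2^n$, let $K_m$ be the compact part of the annulus on which $\vartheta\in[2\pi m/2^n,2\pi(m+1)/2^n]$ modulo $2\pi$. Each $K_m$ contains a point with $F\le-0.44$. At a boundary point of $K_m$, either $\cos(2^n\vartheta)=1$ or $\pi_0=4$, and so $F\ge0.44$.

Hence a minimizer of $F$ over $K_m$ is an interior point, and is a local minimizer of $F$. It belongs to no other $K_{m'}$. Any path from it to another of these minimizers crosses the boundary of $K_m$, and thus rises at least $0.88$ above both.

On half of the sets $K_m$, we have $\cos(2\vartheta)\ge0$ throughout, and so $F\ge-1.06$. At a point of the circle with $\vartheta=\pi/2+\pi/2^n$, inequality (6) gives $F\le-1.43$. The difference exceeds $1/3$.

**Item 3.** Fix $y=1$, and consider a path of initializations with three parts.

1. With $t=0$ and $x_j=\gamma_j$ for all $j$, decrease $s$ from $R$ to $0$.
2. With $s=0$ and $z=0$, increase $t$ from $0$ to $2\pi$.
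3. With $t=2\pi$ and $x_j=\gamma_j$ for all $j$, increase $s$ from $0$ to $R$.

For $j\ge2$, $\gamma_j>0$ implies $\gamma_{j-1}=1$. Hence $x_j=v_j$ along the whole path, so $E=0$ and $g\le n/25$. On the first and third parts, each $z_j$ is real and monotone, with modulus at most $9\sqrt n$. The path therefore has length at most $Cn^{3/2}$.

Both endpoints are minimizers, so the rule fixes them. Along the image path, the real function $t+\eta$ goes from $0$ to $2\pi$. By Lemma 4, the image has length at least $2^n\cdot2\pi\sqrt n$. The ratio of the two lengths is at least $2^n/(Cn)$. ∎

## B Proof in Section 3.2: Gradient Descent

### B.1 Proof of Proposition 1

**Upper bound.** Let $\Delta_m=\operatorname{gap}(w_m,\phi)$ and $d_m=\nabla_wL_{\mathcal S}(w_m,\phi)$. Smoothness gives $\Delta_m-\Delta_{m+1}\ge\|d_m\|^2/(2L)$. With Assumption 2, this yields
$$\Delta_m\le\Delta e^{-m/\kappa},\qquad\sqrt{\Delta_m}-\sqrt{\Delta_{m+1}}\ge\sqrt{\mu/8}\,\|w_{m+1}-w_m\|.$$
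Hence $w_m$ converges to a minimizer $w_*$, and
$$\|w_m-w_*\|\le\sqrt{8\Delta_m/\mu}\le2\|d_m\|/\mu.\tag{7}$$

Let $H_m$ and $X_m$ be the Jacobians of $\nabla_wL_{\mathcal S}$ in $w$ and in $\phi$ at $(w_m,\phi)$. Define $H_*$ and $X_*$ similarly at $(w_*,\phi)$. We use two known facts about minimizers (cf. Arbel and Mairal, 2022; Rebjock and Boumal, 2024), and include their short proofs.

First, a second-order expansion of Assumption 2 at $w_*$ gives $H_*^2\succeq\mu H_*\succeq0$. Thus every nonzero eigenvalue of $H_*$ is at least $\mu$.

Second, apply (7) to $L_{\mathcal S}(\cdot,\phi')$, starting from $w_*$. This gives a minimizer $w_*'$ with $\|w_*'-w_*\|\le2\kappa\|\phi'-\phi\|$. Therefore
$$H_*(w_*'-w_*)+X_*(\phi'-\phi)=\mathcal O(\|\phi'-\phi\|^2).$$
Projecting onto $\ker H_*$ shows that the range of $X_*$ lies in that of $H_*$. Together, the two facts give $X_*=H_*Y$ for a matrix $Y$ with $\|Y\|\le\kappa$.

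Let $J_m$ be the Jacobian of $w_m$ in $(w,\phi)$, and put $\widetilde J_m=J_m+[0,\ Y]$. Differentiating (1) gives
$$\widetilde J_{m+1}=(I-H_m/L)\widetilde J_m+\tfrac1L[0,\ H_mY-X_m].\tag{8}$$
We have $\|H_mY-X_m\|\le(\kappa+1)\rho\|w_m-w_*\|$. By (7), the norms of the last terms in (8) sum to at most $C\kappa\nu$.

Suppose that $H_m$ has an eigenvalue $-\lambda<0$. Move a distance $2\lambda/\rho$ along its eigenvector, with the sign that makes the linear term nonpositive. The loss falls by at least $2\lambda^3/(3\rho^2)$, so $\lambda\le(3\rho^2\Delta_m/2)^{1/3}$. Consequently,
$$\|I-H_m/L\|\le1+\min\{1,\ 2\nu^{2/3}\kappa^{-1}e^{-m/(3\kappa)}\}.$$
The minima on the right sum to at most $C\Lambda$. Every product of consecutive matrices $I-H_m/L$ therefore has norm at most $e^{C\Lambda}$.

Unrolling (8) gives $\|J_N\|\le C\kappa(1+\nu)e^{C\Lambda}$. Since $\Lambda\ge\log(1+\nu^{2/3})$, the factor $1+\nu$ can be absorbed in the exponential.

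**Lower bound.** Let $D^2=\Delta/(10\mu)$ and $\theta=c\min\{\kappa,\nu^{2/3}\}\ge1$, with $c$ small. For $w=(s,u)\in\mathbb R^2$, set
$$L_{\mathcal S}=\mu s^2+\tfrac12\mu D^2\,\gamma(s/D-1)\big(1+\cos(\sqrt\theta\,u/D)\big),$$
with $\gamma$ as in Appendix A.1. We have $0\le L_{\mathcal S}\le2\mu s^2$ and $|\partial_sL_{\mathcal S}|\ge2\mu|s|$, so Assumption 2 holds. The second and third derivatives have norm at most $C\mu\theta\le L$ and $C\mu\theta^{3/2}/D\le\rho$.

Start from $(3D,0)$, where the gap is $\Delta$. The iterates stay on the line $u=0$, where the Hessian is diagonal. Hence
$$\frac{\partial u_N}{\partial u_0}=\prod_{m=0}^{N-1}\Big(1+\frac\theta{2\kappa}\gamma(s_m/D-1)\Big).$$
For $m\le\kappa/6$, we have $s_m=3D(1-2/\kappa)^m\ge2D$, so these factors equal $1+\theta/(2\kappa)$. All other factors are at least $1$. For $N\ge\kappa$, the product is at least $e^{\theta/24}$. Changing $u_0$ does not increase the initial loss, so the perturbation stays in $Z_\Delta$. ∎

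### B.2 Proof of Corollary 2

Write $S=S_{\rm GD}\ge1$. On the convex set, each map $\xi=(w,\phi)\mapsto(w_m,\phi)$ is $2S$-Lipschitz.

Subtract the Jacobian recursions at two points $\xi$ and $\xi'$. The difference $J_m-J_m'$ evolves by the matrix $I-H_m/L$, with an added term of norm at most $4(\rho/L)S^2\|\xi-\xi'\|$. Products of these matrices have norm at most $S$. Hence $J_N$ is $(4N\rho S^3/L)$-Lipschitz.

It follows that $L^{meta}$ is $\bar L$-smooth on the set, and that each task's meta gradient has norm at most $2MS$. The descent lemma gives
$$\mathbb EL^{meta}(\xi_{k+1})\le\mathbb EL^{meta}(\xi_k)-\frac1{2\bar L}\mathbb E\|\nabla L^{meta}(\xi_k)\|^2+\frac{2M^2S^2}{\bar LB}.$$
Summing over $k$ proves the claim. ∎

## C Proof in Section 3.2: Regularized Newton Inner Loop

### C.1 Auxiliary Lemma

Let $f(x)=\big(1+\frac12(x+\sqrt{x^2+1})\big)^{-1}$. Then $0<f\le1$, and $f\ge2/3$ on $(-\infty,0]$. In Algorithm 1, we have $\lambda_kA^{-1}=f(H/\lambda_k)$.

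Both $f'$ and $f''$ are square integrable, so the Fourier transform of $f'$ is integrable. Fourier inversion gives
$$f(x)-f(0)=\int\widehat{f'}(t)\,\frac{e^{\mathrm itx}-1}{\mathrm it}\,dt.$$
For symmetric matrices, $\|e^{\mathrm itX}-e^{\mathrm itX'}\|\le|t|\,\|X-X'\|$. Hence there is an absolute constant $C_f$ with
$$\|f(X)-f(X')\|\le C_f\|X-X'\|.\tag{9}$$
We take $\varepsilon_0=\min\{1/8,\ 1/(6C_f)\}$.

**Lemma 5.** Suppose that stage $k$ of Algorithm 1 starts with gap at most $D=\Delta2^{-k}$. Then it ends with gap at most $D/2$. Each of its steps, as a map of $(w,\phi)$, has local Lipschitz constant at most $C\kappa$ at the current iterate.

*Proof.* Write $\lambda=\lambda_k$ and $r=\lambda/\rho$, so that $\lambda^4=\mu\rho^2D$. Let $d$ be the current gradient and $u=A^{-1}d$. The step is $w^+=w-\theta u$, where $\theta=\min\{1,r/\|u\|\}$. Write $H=H_+-H_-$ for the decomposition into positive and negative parts. Then
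$$\lambda I\preceq A-H_+\preceq\tfrac32\lambda I.$$

*Step 1: Descent.* Since $H\preceq A-\lambda I$ and $\rho\theta\|u\|\le\lambda$, we have
$$\begin{aligned}L_{\mathcal S}(w^+,\phi)-L_{\mathcal S}(w,\phi)&\le-\theta u^\top Au+\tfrac{\theta^2}2u^\top(A-\lambda I)u+\tfrac\rho6\theta^3\|u\|^3\\&\le-\tfrac\theta2u^\top Au\le-\tfrac\lambda2\min\{r,\|u\|\}^2.\end{aligned}\tag{10}$$

*Step 2: Two short steps.* Let $H^+,d^+,u^+$ denote the corresponding quantities at $w^+$. Suppose that $\|u\|\le\varepsilon_0r$ and $\|u^+\|\le\varepsilon_0r$. Then $\theta=1$, and Taylor's formula gives $\|d^+-(A-H)u\|\le\rho\|u\|^2/2$. Hence
$$d^+=v+e,\qquad v=H_-u,\qquad\|e\|\le2\lambda\varepsilon_0r.$$
The vector $v$ lies in the negative spectral subspace of $H$, so $\|f(H/\lambda)v\|\ge\frac23\|v\|$. By (9), $\|f(H^+/\lambda)-f(H/\lambda)\|\le C_f\varepsilon_0\le1/6$. Therefore
$$\lambda\varepsilon_0r\ge\lambda\|u^+\|=\|f(H^+/\lambda)d^+\|\ge\tfrac12\|v\|-2\lambda\varepsilon_0r.$$
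It follows that $\|d^+\|\le8\lambda\varepsilon_0r\le\lambda^2/\rho$. Assumption 2 then gives $\operatorname{gap}(w^+,\phi)\le D/2$, and by (10) the gap does not increase afterward.

*Step 3: Counting steps.* Divide the steps of the stage into consecutive pairs. If Step 2 applies to some pair, the gap claim follows. Otherwise, by (10), every pair lowers the loss by at least $\lambda\varepsilon_0^2r^2/2=\varepsilon_0^2\mu D/(2\lambda)$. The $\lceil\lambda/(\varepsilon_0^2\mu)\rceil$ pairs then lower it by at least $D/2$.

*Step 4: Lipschitz constant.* Throughout the stage, smoothness gives $\|d\|\le\sqrt{2LD}$. By (9) and $\lambda>\mu$, the map $u=\lambda^{-1}f(H/\lambda)d$ has local Lipschitz constant at most
$$\frac L\lambda+\frac{C_f\rho\|d\|}{\lambda^2}\le\kappa+C_f\sqrt{2\kappa}.$$
The projection $\Pi_r$ is $1$-Lipschitz, which completes the proof. ∎

### C.2 Proof of Theorem 2

We have $\lambda_k/\mu=\sqrt\nu\,2^{-k/4}$, and a stage runs only when this quantity exceeds $1$. The total number of Newton steps is therefore at most $C\sqrt\nu$. By Lemma 5, their composition has local Lipschitz constant at most $(C\kappa)^{C\sqrt\nu}$ at every point of $Z_\Delta$.

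After these steps, the gap is at most some $D\le\Delta$ with $\rho\sqrt D/\mu^{3/2}\le1$. Apply Proposition 1 with $D$ in place of $\Delta$. The remaining $N$ gradient steps have Jacobian norm at most $C\kappa$, and they reduce the gap by a factor $e^{-N/\kappa}$. This proves the claims on Algorithm 1.

The three upper bounds on $\log S^*(\delta)$ now follow by taking $N=\lceil\kappa\log(1/\delta)\rceil$.

- Each step of (1) is a $2$-Lipschitz map of $(w,\phi)$, which gives $C\kappa\log(1/\delta)$.
- Proposition 1 gives $C\kappa\log\nu$.
- Algorithm 1 gives $C\sqrt\nu\log\kappa$.

Every $\delta$-accurate rule with $\delta\le\frac12$ is $\frac12$-accurate. Item 1 of Theorem 1 therefore gives the lower bound. ∎
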